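# Minimax Correction of the Gram Matrix, with and without Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heteroscedastic noise adds a diagonal bias $\Gamma$ to the Gram matrix of $n$ points in dimension $p\geq 4n$. We determine how accurately $\Gamma$ can be estimated, with no assumption on the strength of the signal. If the means form clusters of at least three points, a tuning-free estimator attains the rate $\sigma^2\sqrt{p\log n}$ of an oracle who knows the means. If the matrix of means is only known to have rank at most $r$ and leverage at most $h\le 1/3$, the minimax rate under Gaussian noise is
$$\sigma^2\sqrt{p\log n}\,\big(1+nh^2/\log n\big)^{r/(2r+1)}.$$
The loss is polynomial in $n$, its exponent depends on the rank, and it is caused by factors below the spectral detection threshold. For every fixed $r$, semidefinite programming attains this rate.

## 1 Introduction

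Many methods for clustering and dimension reduction see a sample $X_1,\dots,X_n\in\mathbb R^p$ only through its Gram matrix $\widehat\Lambda$. If $X_a=\nu_a+E_a$ with independent centered noise, then $\mathbb E\widehat\Lambda=\Lambda+\Gamma$, where $\Lambda$ is the Gram matrix of the means and $\Gamma=\operatorname{diag}(\mathbb E|E_a|_2^2)$. In high dimension $\Gamma$ can dominate $\Lambda$. Royer [1] shows that this defeats $K$-means. Adapting Bunea *et al.* [2], he estimates $\Gamma_{aa}$ from two neighbors of $X_a$, and Giraud & Verzelen [3] use the same correction. Its guarantee needs three points per cluster, but no separation between clusters. Li *et al.* [4] find neighbors by optimal assignment and bound the average error for data with low-dimensional geometry.

A second line of work replaces neighbors by low rank. Saunderson *et al.* [5] separate $\Lambda$ from $\Gamma$ exactly when $\Lambda+\Gamma$ is known and the leverage of $\Lambda$ is below $1/2$. HeteroPCA and its successors [6, 7, 8] handle noisy data, and their guarantees concern the principal subspace of a signal above the noise level. The noise variances themselves have been estimated under assumptions of factor strength [9, 10] or of strong delocalization [11].

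Does the correction need the clusters, or only the low rank and low leverage that they imply? To our knowledge, the minimax rate for $\Gamma$ under these two conditions alone was not known, even in rank one. We find it for every fixed rank. If the smallest cluster has $m$ points, forgetting the clusters costs nothing when $m\gtrsim\sqrt{n/\log n}$, and costs a power of $n/(m^2\log n)$ otherwise. We also sharpen the correction of [1] in the clustered case.

Several ideas come from elsewhere. Bounding a noise variance by regressing one variable on the others goes back to Guttman [12]. Kong & Valiant [13] estimate the explained variance of a regression from spectral moments of order two and higher, a mechanism close to ours. Moment matching in lower bounds goes back to Lepski *et al.* [14], and our exponent has the same origin as the one for finite mixtures in Heinrich & Kahn [15] and Wu & Yang [16]. Likelihood ratios of subcritical spiked models are written as spectral statistics in [17], and the $\ell_1$-constrained semidefinite lifting is from [18].

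**Notation.** We follow [1]: $|\cdot|_q$ is the entrywise $\ell_q$-norm, and $|\cdot|_{op}$, $|\cdot|_F$ are the operator and Frobenius norms. The matrices $X,\nu,E\in\mathbb R^{n\times p}$ have rows $X_a,\nu_a,E_a$, and $(e_a)$ is the canonical basis of $\mathbb R^n$. For a square matrix $M$, $\operatorname{diag}(M)$ is its diagonal part.

## 2 Probabilistic modeling of signal and noise

As in [1], write $E_a\sim\operatorname{subg}(\Sigma_a)$ if $\mathbb Ee^{x^TE_a}\le e^{x^T\Sigma_ax/2}$ for all $x$. We call $\sigma^2$ a bound on $\max_a|\Sigma_a|_{op}$, and set $\mathcal V^2=\max_a|\Sigma_a|_F$ and $\gamma^2=\max_a\operatorname{tr}\Sigma_a$. Minimax statements refer to the following special case.

**Hypothesis 1.** The $X_a\sim\mathcal N(\nu_a,s_a^2I_p)$ are independent, with unknown $s_a\le\sigma$, and $p\geq4n$.

Then $\Gamma_{aa}=ps_a^2$. We compare two kinds of information on the means.

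**Definition 1.** We write $\nu\in\mathcal C(m,\delta)$ if $[n]$ has a partition into groups $G_k$ of size at least $m$, with centers $\mu_k$ such that $|\nu_a-\mu_k|_2\le\delta$ for $a\in G_k$.

Let $\Pi$ be the orthogonal projector onto the column space of $\nu$. We write $\nu\in\mathcal L(r,h)$ if $\operatorname{rank}\nu\le r$ and the *leverage* $\max_a\Pi_{aa}$ is at most $h$.

Neither class restricts the scale of the signal. With $K$ groups and $\delta=0$, the column space of $\nu$ lies in the span of the group indicators, so $\nu\in\mathcal L(K,1/m)$. The assumption $m>2$ of [1] thus becomes $h\le1/3$.

For a class $\mathcal P$ of means, the minimax rate $\mathcal R(\mathcal P)$ is the infimum of the $t$ for which some estimator, possibly randomized, satisfies
$$\mathbb P\big[|\widehat\Gamma-\Gamma|_\infty>t\big]\le1/n\quad\text{for all }\nu\in\mathcal P\text{ and all }s_1,\dots,s_n\le\sigma .$$

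## 3 Optimal correction with clusters

If $a,b,c$ share a cluster, then $|X_a-(X_b+X_c)/2|_2^2$ is close to $\Gamma_{aa}+(\Gamma_{bb}+\Gamma_{cc})/4$. For other triples the means add a nonnegative term. We therefore define $\widehat\Gamma^{cl}=\operatorname{diag}(t)$ by the equations
$$t_a=\min_{b,c}\Big\{\big|X_a-\tfrac12(X_b+X_c)\big|_2^2-\tfrac14(t_b+t_c)\Big\},\qquad a\in[n],\tag{1}$$
where $a,b,c$ are distinct. The right-hand side is a $1/2$-contraction in $t$. The solution is unique and is found by iteration, at a cost of $O(n^3)$ per step once $\widehat\Lambda$ is formed.

**Theorem 1.** *Let $\nu\in\mathcal C(m,\delta)$ with $m\geq3$, and let $E_a\sim\operatorname{subg}(\Sigma_a)$ be independent. For an absolute constant $C$, with probability at least $1-1/n$,*
$$\max_a\big|\widehat\Gamma^{cl}_{aa}-|E_a|_2^2\big|\le C\big(\mathcal V^2\sqrt{\log n}+\sigma^2\log n+\delta^2\big).\tag{2}$$
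*The same bound holds for $|\widehat\Gamma^{cl}-\Gamma|_\infty$ if $E_a=\Sigma_a^{1/2}\xi_a$ and $\xi_a$ has independent $\operatorname{subg}(1)$ coordinates. Under Hypothesis 1, for $n>16$, $3\le m\le n$ and $\delta^2\le\sigma^2p$,*
$$\mathcal R(\mathcal C(m,\delta))\asymp\sigma^2\sqrt{p\log n}+\delta^2 .$$

Proposition 4 of [1] has $\gamma(\sigma\sqrt{\log n}+\delta)$ in place of $\mathcal V^2\sqrt{\log n}$. The two bounds agree for isotropic noise and $\delta\lesssim\sigma\sqrt{\log n}$, but (2) never involves the trace $\gamma^2$.

This has a consequence for clustering. Theorem 1 of [3] assumes $m\Delta^2\geq64|\widehat\Gamma-\Gamma|_V$, where $\Delta$ is the separation of the centers and $|\cdot|_V\le2|\cdot|_\infty$. With $\widehat\Gamma^{cl}$, this follows with probability $1-1/n$ from their other condition $m\Delta^2\gtrsim\sigma^2n+\mathcal V^2\sqrt n$. Their additional requirement (19) for unequal traces can be dropped.

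## 4 Optimal correction without clusters

Our main result is the following.

**Theorem 2.** *For every $r\geq1$ there are $c,C,n_0>0$, depending only on $r$, such that under Hypothesis 1, for $n\geq n_0$ and $0<h\le1/3$,*
$$c\,\psi\le\mathcal R(\mathcal L(r,h))\le C\,\psi,\qquad\psi:=\sigma^2\sqrt{p\log n}\,\Big(1+\frac{nh^2}{\log n}\Big)^{\frac r{2r+1}} .$$
*The upper bound is attained by the estimator of Section 5, which takes $r,h,\sigma$ as inputs.*

**The two regimes.** For $h\lesssim\sqrt{\log n/n}$ the oracle rate is attainable, however weak or ill-conditioned the signal. For larger $h$ it is not. Take clusters of three points: every correction that is valid under the rank and leverage conditions alone loses a factor $(n/\log n)^{r/(2r+1)}$ in the worst case, whereas (1) loses nothing.

**Reading in factor analysis.** View the rows as variables and the columns as samples. For $p\asymp n$ and constant $h$, the noise variances $s_a^2$ can be estimated at the rate
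$$\sigma^2(\log n/n)^{1/(4r+2)}$$
and no faster. The exponent is $1/6$ for one factor and $1/10$ for two. It is also the exponent for learning a mixing distribution with $r+1$ atoms [15, 16].

**Origin of the exponent.** This paragraph is heuristic. Let $\lambda_j$ be the eigenvalues of $\Lambda$ in units of the detection threshold $\sigma^2\sqrt{np}$. Let $w_j$ be the squared first coordinates of the eigenvectors, so that $\sum w_j\le h$. Estimating $\Gamma_{11}$ amounts to estimating $\sum w_j\lambda_j$. The off-diagonal entries give access only to the moments $\sum w_j\lambda_j^k$ with $k\geq2$, each with an error $\varepsilon=\sqrt{\log n/n}$.

Two configurations of $r$ eigenvalues of size $\tau$ can share the moments of orders $2,\dots,2r$ while their first moments differ by $h\tau$. They cannot be told apart until $h\tau^{2r+1}\gtrsim\varepsilon$. For $h\gg\varepsilon$ the critical $\tau$ tends to zero. An optimal estimator must therefore account for factors whose eigenvectors it cannot estimate, and it must do so while the other diagonal entries are unknown too.

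## 5 A semidefinite estimator

The constants $C_0,\dots,C_3$ depend only on $r$ and are chosen large enough, in this order. Set
$$\varepsilon=\sqrt{\tfrac{\log n}n},\quad\tau=1\wedge(\varepsilon/h)^{\frac1{2r+1}},\quad\eta=\varepsilon\tau^{-2r},\quad\omega=C_0\sigma^2\sqrt{np},\quad\ell=15r^2 .$$
Then $h\tau\le\eta$, $\varepsilon\le\eta\le\varepsilon^{1/(2r+1)}$ and $\omega\eta\asymp\psi$. We work with $A=\Lambda/\omega$ and $D=\Gamma/\omega$.

**Independent copies.** Draw a uniform orthogonal $p\times p$ matrix $O$. Take disjoint blocks $O_0,\dots,O_{2\ell+2}$ of $p'=\lfloor p/(2\ell+3)\rfloor$ columns each, and let
$$M_l=\frac p{p'\omega}\,XO_lO_l^TX^T .$$

**Preconditioning.** Let $D_0$ be the diagonal matrix (unique by Lemma 1) such that, for every $a$,
$$\min\{\langle M_0-D_0,Y\rangle:\ Y\succcurlyeq0,\ Y_{aa}=1,\ \operatorname{tr}Y\le3/2\}=0 .$$
Form $A_0$ from $M_0-D_0$ by keeping the positive parts of its $r$ largest eigenvalues and setting the others to zero. Put
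$$H=(I+A_0)^{-1/2},\qquad D_1=D_0+\operatorname{diag}\big(H(M_1-D_0)H+I-H\big)+C_1\varepsilon I .$$
The matrices $N_l=H(M_l-D_1)H$, $l\geq2$, are noisy copies of $N=H(A+D-D_1)H$.

**Dictionary.** Let $\Xi$ be the matrix with columns $H\,w(N,H)\,e_b$, where $b\in[n]$ and $w$ ranges over the words of length at most $\ell$ in two letters, including the empty word. Define $\widehat\Xi$ by replacing the $j$-th occurrence of $N$ in each word by $N_{2+j}$. Define $\widehat\Xi'$ in the same way with $N_{2+\ell+j}$. The columns of $\widehat\Xi$ need not be close to those of $\Xi$ in Euclidean norm. We will only use that their entries, and their inner products with the columns of $\widehat\Xi'$, are accurate.

**Refinement.** Start from $T=D_1$ and $d=4$. In each round compute, for every $a$,
$$v_a=\min\Big\{\big\langle M_2-T+dI,\ \widehat\Xi Y\widehat\Xi'^T\big\rangle:\ Y\succcurlyeq0,\ |Y|_1\le C_2\tau^{-2r},\ (\widehat\Xi Y\widehat\Xi'^T)_{aa}=1\Big\},\tag{3}$$
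and then update
$$T_{aa}\leftarrow\min\{T_{aa},\ T_{aa}-d+v_a+C_3\eta\},\qquad d\leftarrow d/2+2C_3\eta .\tag{4}$$
After $\lceil\log_2n\rceil$ rounds, or as soon as a program is infeasible, return $\widehat\Gamma^{lr}=\omega T$.

Program (3) estimates the residual of a ridge regression of row $a$ on the other rows, without estimating the regression coefficients. For fixed $r$, all programs involve matrices of order $O(n)$. It is enough to solve them, and to compute $D_0$, to accuracy $1/n$.

## 6 Conclusion

Three points per cluster make $\Gamma$ as easy to estimate as if the means were known. Low rank and low leverage do so exactly when $h\lesssim\sqrt{\log n/n}$, and beyond that each additional factor changes the exponent of the rate.

Estimator (1) is simple to implement. The estimator of Section 5 shows that semidefinite programs of polynomial size reach the minimax rate, but its constants grow quickly with $r$ and we do not propose it for practical use. We have not treated growing rank, the range $p\ll n$, or adaptation to $h$.

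# Appendix

Outside the proof of Theorem 1, $c$ and $C$ denote positive constants depending only on $r$, and $n$ is large in terms of $r$.

## A Intermediate results

### A.1 A generic fixed point

**Lemma 1.** *Let $M$ be symmetric. For each $a$, let $\mathcal Y_a$ be a nonempty compact set of matrices $Y\succcurlyeq0$ with $Y_{aa}=1$ and $\operatorname{tr}Y\le3/2$. There is a unique diagonal $\widehat D$ with $\min_{\mathcal Y_a}\langle M-\widehat D,Y\rangle=0$ for all $a$. For every diagonal $D$,*
$$|\widehat D-D|_\infty\le2\max_a\Big|\min_{Y\in\mathcal Y_a}\langle M-D,Y\rangle\Big| .$$

*Proof.* On diagonal matrices, let $\mathcal T(T)_{aa}=T_{aa}+\min_{\mathcal Y_a}\langle M-T,Y\rangle$. The entry $T_{aa}$ cancels, and the other entries have weights $Y_{bb}\geq0$ of total mass at most $1/2$. So $\mathcal T$ is a $1/2$-contraction for $|\cdot|_\infty$, and its fixed point is within $2|\mathcal T(D)-D|_\infty$ of $D$. ∎

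### A.2 Controls for the semidefinite estimator

Assume Hypothesis 1 and $\nu\in\mathcal L(r,h)$ with $h\le1/3$. Let
$$Z_l=(I+A)^{-1/2}(M_l-A-D)(I+A)^{-1/2}.$$

**Lemma 2.** *With probability at least $1-n^{-2}$ over $O$, the following holds conditionally on $O$. The $M_l$ are independent, $\mathbb P[|Z_l|_{op}>1/30]\le4e^{-n}$, and for fixed $x,y$,*
$$\mathbb P\big[|x^TZ_ly|>C\varepsilon|x|_2|y|_2\big]\le8n^{-4}.$$

**Lemma 3.** *Let $F=H(I+A)H-I$ and $U=D_1-D$. With probability at least $1-C/n^2$, the following three statements hold.*

*(i) $\operatorname{rank}F\le2r$ and $|F|_{op}\le1/2$.*

*(ii) $0\preccurlyeq U\preccurlyeq4I$. Every diagonal $\Theta$ with $0\preccurlyeq\Theta\preccurlyeq U$ is a sum of diagonal matrices $\Theta_1+\Theta_2$ with $|\Theta_1|_1\le4r$ and $|\Theta_2|_\infty\le C\varepsilon$.*

*(iii) The columns of $\Xi,\widehat\Xi,\widehat\Xi'$ have norm at most $C$, and $|\widehat\Xi-\Xi|_\infty+|\widehat\Xi'-\Xi|_\infty\le C\varepsilon$. For all diagonal $T$ with $D\preccurlyeq T\preccurlyeq D_1$ and all $d\in[0,4]$,*
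$$\big|\widehat\Xi^T(M_2-T+dI)\widehat\Xi'-\Xi^T(A+D-T+dI)\Xi\big|_\infty\le C\varepsilon .$$

The next lemma is the source of the exponent in the upper bound.

**Lemma 4.** *On the event of Lemma 3, for every $a$ there are vectors $x$ and $\beta$ such that*
$$x_a=1,\quad|x|_2^2\le\tfrac32,\quad x^TAx\le3h\tau,\quad|\beta|_1\le C\tau^{-r},\quad|(I+A)^{1/2}(\Xi\beta-x)|_2\le C\eta .$$

### A.3 Two inequalities for lower bounds

The Bretagnolle–Huber inequality [19] states that the two error probabilities of any test between laws $Q$ and $Q'$ sum to at least $\frac12e^{-\mathrm{KL}(Q'\|Q)}$.

Suppose that $Q$ has density proportional to $e^{-\Psi}$ on an open convex subset of a Euclidean space, with $\nabla^2\Psi\succcurlyeq\kappa I$. The Bakry–Émery logarithmic Sobolev inequality (see [20]) gives, for $dQ'/dQ\propto e^f$ with $f$ smooth,
$$\mathrm{KL}(Q'\|Q)\le\frac1{2\kappa}\sup|\nabla f|^2 .\tag{5}$$

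## B Main proofs

### B.1 Proof of Theorem 1

Estimator (1) is that of Lemma 1, with $M=\widehat\Lambda$ and $\mathcal Y_a$ the set of matrices $xx^T$ for $x=e_a-(e_b+e_c)/2$. Take $D=\operatorname{diag}(|E_a|_2^2)$. Then
$$x^T(\widehat\Lambda-D)x=|\nu^Tx|_2^2+2\langle\nu^Tx,E^Tx\rangle+\sum_{i\ne j}x_ix_j\langle E_i,E_j\rangle .$$
Apply the subgaussian tail bound, Lemma 5 below, and a union bound over the at most $n^3$ vectors $x$. With probability at least $1-1/(2n)$, the absolute value of the second term is at most $2\zeta|\nu^Tx|_2$ and that of the third is at most $\zeta^2$, where $\zeta^2=C(\mathcal V^2\sqrt{\log n}+\sigma^2\log n)$.

The sum is therefore always at least $-2\zeta^2$. If $b,c$ lie in the group of $a$, then $|\nu^Tx|_2\le2\delta$ and the sum is at most $8\delta^2+2\zeta^2$. Lemma 1 gives (2). With independent coordinates, the Hanson–Wright inequality [21] gives $|D-\Gamma|_\infty\le C\zeta^2$ with probability at least $1-1/(2n)$.

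Under Hypothesis 1 we have $\mathcal V^2\le\sigma^2\sqrt p$, which gives the minimax upper bound. For the lower bound, take $\nu=0$ and compare $s_1^2=\sigma^2$ with $s_1^2=\sigma^2(1-u)$, where $u=\sqrt{\log n/p}\le1/2$. The divergence is
$$\tfrac p2\big(-u-\log(1-u)\big)\le\tfrac12\log n .$$
The errors of any test sum to at least $\frac12n^{-1/2}>2/n$. Hence
$$\mathcal R(\{0\})\geq\tfrac12\sigma^2\sqrt{p\log n}.\tag{6}$$

Finally, start from $\nu=0$ and $s_1=\sigma$. Draw $\nu_1\sim\mathcal N(0,\frac{\delta^2}{4p}I_p)$ and lower $s_1^2$ by $\delta^2/(4p)$. The law of $X$ is unchanged, $\Gamma_{11}$ moves by $\delta^2/4$, and $|\nu_1|_2\le\delta$ with probability at least $3/4$. So $\mathcal R(\mathcal C(m,\delta))\geq\delta^2/8$. ∎

### B.2 Proof of Theorem 2: lower bound

Take $\sigma=1$. By (6) we may assume $h\geq\varepsilon$. In this subsection only, set
$$\tau=c_0(\varepsilon/h)^{1/(2r+1)},\qquad\theta=\sqrt{n/p}\le1/2,$$
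where $c_0$ is small in terms of $r$. The constants $C$ below do not depend on $c_0$. For $i\in[2r]$ put
$$\tau_i=i\tau,\qquad\alpha_i^2=c_1h\tau\theta\binom{2r}i,\qquad c_1=4^{-r}/8 .$$
Let $J_1$ be the odd and $J_0$ the even elements of $[2r]$. For each $J\in\{J_0,J_1\}$ we build a prior, chosen so that the loadings can be integrated out explicitly.

*Step 1: the priors.* Let $\alpha=(\alpha_i)_{i\in J}$, so that $|\alpha|_2^2\le h\tau\theta/16$. For $V=(v_i)_{i\in J}\in\mathbb R^{(n-1)\times r}$ define
$$\Omega=I_n-\begin{pmatrix}0&(V\alpha)^T\\V\alpha&VV^T\end{pmatrix}=\operatorname{diag}(1+|\alpha|_2^2,1,\dots,1)-\binom{\alpha^T}V\binom{\alpha^T}V^T .$$
Consider the unnormalized measure
$$\mu_J(dV,dX)=\exp\Big(-\tfrac12\operatorname{tr}(X^T\Omega X)-\tfrac12\sum_{i\in J}\big(p+\sqrt{np}/\tau_i\big)|v_i|_2^2\Big)\,dV\,dX$$
and the set
$$\mathcal K=\big\{V:\ \tfrac1{16}\tau\theta\,I_r\preccurlyeq V^TV\preccurlyeq16r\tau\theta\,I_r\big\}.$$
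On $\mathcal K$ we have $|\Omega-I|_{op}\le C\tau\theta\le\theta/4$. Let $P_J$ be the law of $X$ when $\mu_J$ is restricted to $\{V\in\mathcal K\}$ and normalized. Given $V$, the columns of $X$ are then independent $\mathcal N(0,\Omega^{-1})$.

By the Woodbury identity, $\Omega^{-1}$ is the sum of $\operatorname{diag}((1+|\alpha|_2^2)^{-1},1,\dots,1)$ and a positive semidefinite matrix with the same range as $\binom{\tilde\alpha^T}V$, where $\tilde\alpha=\alpha/(1+|\alpha|_2^2)$. So $P_J$ is a mixture of laws satisfying Hypothesis 1, in which the columns of $\nu$ lie in that range and
$$\Gamma_{11}=p/(1+|\alpha|_2^2).$$

The rank of $\nu$ is at most $r$, and $\Pi_{11}\le\alpha^T(V^TV)^{-1}\alpha\le h$. The other $\Pi_{aa}$ are bounded by the leverage of $V$. The law of $V$ is invariant under rotations of $\mathbb R^{n-1}$, so this leverage is at most $C\log n/n\le h$ with probability at least $1-1/n$. Thus $\nu\in\mathcal L(r,h)$ with prior probability at least $1-1/n$.

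Let $b_k=\sum_{i=1}^{2r}(-1)^{i-1}\binom{2r}ii^k$. A finite difference of order $2r$ annihilates polynomials of lower degree, so
$$b_0=1,\qquad b_1=\dots=b_{2r-1}=0,\qquad|b_k|\le4^r(2r)^k .\tag{7}$$
The two values of $|\alpha|_2^2$ thus differ by $c_1h\tau\theta$. The two values of $\Gamma_{11}$ differ by at least
$$\tfrac14c_1h\tau\sqrt{np}\geq c\,\psi.\tag{8}$$

*Step 2: integrating out the loadings.* Write
$$W=\frac{XX^T-pI}{\sqrt{np}}=\begin{pmatrix}W_{11}&y^T\\y&W'\end{pmatrix},\qquad\mathcal E=\{|W|_{op}<8\}.$$
Let $Q_J$ be the law of $X$ when $\mu_J$ is restricted to $\{X\in\mathcal E\}$, with no constraint on $V$, and normalized. The exponent in $\mu_J$ equals
$$-\tfrac12|X|_F^2+\sqrt{np}\sum_{i\in J}\Big(\alpha_iy^Tv_i-\tfrac12v_i^TR_i^{-1}v_i\Big),\qquad R_i=\tau_i(I-\tau_iW')^{-1}.$$
We take $16r\tau\le1/4$, so that $0\prec R_i\preccurlyeq C\tau I$ on $\mathcal E$. Given $X\in\mathcal E$, the $v_i$ are independent $\mathcal N(\alpha_iR_iy,R_i/\sqrt{np})$. Consequently $Q_J$ has density proportional to $\mathbf 1_{\mathcal E}\,e^{-|X|_F^2/2+\Phi_J(W)}$, where
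$$\Phi_J(W)=\frac12\sum_{i\in J}\Big(c_1nh\tau\binom{2r}i\,y^TR_iy-\log\det(I-\tau_iW')\Big).$$

We now show that $P_J$ and $Q_J$ are close. Recall that the singular values of a standard Gaussian $k\times k'$ matrix, $k\geq k'$, lie within $\sqrt{k'}+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [22].

- Given $V\in\mathcal K$, write $X=\Omega^{-1/2}G$ with $G$ standard Gaussian. With probability at least $1-2e^{-n/2}$ we have $|GG^T/p-I|_{op}\le6\theta$. Since $|\Omega^{-1}-I|_{op}\le\theta/3$, it follows that $|XX^T/p-I|_{op}<8\theta$, that is, $X\in\mathcal E$.
- Given $X\in\mathcal E$, write $v_i=\alpha_iR_iy+(np)^{-1/4}R_i^{1/2}g_i$ with $g_i$ standard Gaussian. With probability at least $1-2e^{-cn}$, the singular values of $G=(g_i)_{i\in J}$ lie in $[\sqrt n/2,2\sqrt n]$. Then $V$ is within $C\tau\sqrt{\tau\theta}$, in operator norm, of $(np)^{-1/4}G\operatorname{diag}(\sqrt{\tau_i})$. The singular values of the latter lie in $[\frac12\sqrt{\tau\theta},2\sqrt{2r\tau\theta}]$. So $V\in\mathcal K$ for $c_0$ small.

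Both $P_J$ and $Q_J$ are therefore within $2e^{-cn}$, in total variation, of the law of $X$ obtained by restricting $\mu_J$ to $\mathcal K\times\mathcal E$. Hence $\mathrm{TV}(P_J,Q_J)\le4e^{-cn}$.

*Step 3: the divergence.* The ratio $dQ_{J_1}/dQ_{J_0}$ depends only on $W$, so the divergence can be computed on the laws of $W$. By the Wishart formula, $W$ has under $Q_J$ a density proportional to $e^{-\Psi+\Phi_J}$ on the convex set $\{|W|_{op}<8,\ I+\theta W\succ0\}$ of symmetric matrices, where
$$\Psi(W)=-\tfrac{p-n-1}2\log\det(I+\theta W)+\tfrac{p\theta}2\operatorname{tr}W .$$
We use the Frobenius inner product. Since $p-n-1\geq p/2$ and $|I+\theta W|_{op}\le5$, we have $\nabla^2\Psi\succcurlyeq(n/100)I$.

The derivative of $R_i$ in a direction $\dot W$ is $R_i\dot W'R_i$. Together with $|y|_2\le8$ and $|R_i|_{op}\le C\tau$, this bounds the Hessian of $\Phi_J$ by $C(nh\tau^2+\tau^2)\le n/200$. So (5) applies with $\kappa=n/200$.

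Expanding $R_i=\sum_{k\geq1}(i\tau)^kW'^{\,k-1}$ and using (7),
$$\Phi_{J_1}-\Phi_{J_0}=\frac{c_1nh\tau}2\sum_{k\geq2r}b_k\tau^k\,y^TW'^{\,k-1}y+\frac12\sum_{i=1}^{2r}(-1)^i\log\det(I-\tau_iW').$$
The gradient of $y^TW'^{\,k-1}y$ has norm at most $(k+1)8^k$. The gradient of each log-determinant has norm $|R_i|_F\le C\tau\sqrt n$. Therefore
$$\mathrm{KL}(Q_{J_1}\|Q_{J_0})\le\frac Cn\big(nh\tau^{2r+1}+\tau\sqrt n\big)^2\le Cc_0^2\log n\le\tfrac12\log n .$$

*Step 4: conclusion.* The errors of any test between $P_{J_0}$ and $P_{J_1}$ sum to at least $\frac12n^{-1/2}-8e^{-cn}$, which exceeds $4/n$. Suppose an estimator had error below half of (8) with probability at least $1-1/n$ on all of $\mathcal L(r,h)$. It would give a test whose errors sum to at most $4/n$, a contradiction. ∎

### B.3 Proof of Theorem 2: upper bound

Work on the event of Lemma 3, which has probability at least $1-1/n$. We show that every round preserves
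$$D\preccurlyeq T\preccurlyeq D_1,\qquad T-D\preccurlyeq dI,\qquad d\le4 .\tag{9}$$
This holds at the start by Lemma 3(ii). Assume (9) and let $L=D-T+dI$, a diagonal matrix with $0\preccurlyeq L\preccurlyeq dI$.

Let $Y$ be feasible in (3) and put $\bar Y=\Xi Y\Xi^T\succcurlyeq0$. By Lemma 3(iii) and the bound on $|Y|_1$, the objective is within $C\eta$ of $\langle A+L,\bar Y\rangle$, and $|\bar Y_{aa}-1|\le C\eta$. Since $\langle A+L,\bar Y\rangle\geq L_{aa}\bar Y_{aa}$, the objective is at least $L_{aa}-C\eta$.

Conversely, take $x,\beta$ from Lemma 4. The number $\zeta=(\widehat\Xi\beta)_a(\widehat\Xi'\beta)_a$ is within $C\eta$ of $1$. So $Y=\beta\beta^T/\zeta$ is feasible when $C_2$ is large, and its objective is at most
$$x^T(A+L)x+C\eta\le3h\tau+L_{aa}+d/2+C\eta .$$
Since $h\tau\le\eta$, for $C_3$ large we obtain
$$L_{aa}-C_3\eta\le v_a\le L_{aa}+d/2+C_3\eta .$$
Thus $T_{aa}-d+v_a+C_3\eta$ lies in $[D_{aa},\,D_{aa}+d/2+2C_3\eta]$. As $C_3\eta\le1$ for large $n$, the update (4) preserves (9). After the last round $d\le4/n+4C_3\eta$, so $|\widehat\Gamma^{lr}-\Gamma|_\infty\le C\omega\eta\le C\psi$. ∎

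### B.4 Proof of Lemma 3

Condition on an $O$ for which Lemma 2 holds, and let $\kappa=1/30$. Outside an event of probability $Ce^{-n}$, all $|Z_l|_{op}\le\kappa$.

*(i)* For $Y\succcurlyeq0$ with $\operatorname{tr}Y\le3/2$,
$$|\langle M_0-D-A,Y\rangle|\le\kappa\langle A,Y\rangle+3\kappa/2 .$$
The vector $x=(I-\Pi)e_a/(1-\Pi_{aa})$ satisfies $x_a=1$, $|x|_2^2\le3/2$ and $Ax=0$. So the minimum of $\langle M_0-D,Y\rangle$ over the set defining $D_0$ lies in $[-3\kappa/2,3\kappa/2]$. Lemma 1 gives $|D_0-D|_\infty\le3\kappa$, and therefore
$$(1-\kappa)A-4\kappa I\preccurlyeq M_0-D_0\preccurlyeq(1+\kappa)A+4\kappa I .$$
Since $\operatorname{rank}A\le r$, the eigenvalues discarded in forming $A_0$ lie in $[-4\kappa,4\kappa]$. As $8\kappa\le1/3$, we get $\frac23(I+A)\preccurlyeq I+A_0\preccurlyeq\frac43(I+A)$, so $|F|_{op}\le1/2$. Also $F=H(A-A_0)H$ has rank at most $2r$.

*(ii)* The matrix $\bar H=I-H$ satisfies $0\preccurlyeq\bar H\preccurlyeq I$ and has rank at most $r$. With $U_0=D-D_0$,
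$$U_{aa}=(HAH)_{aa}+(HU_0H-U_0)_{aa}+\bar H_{aa}+C_1\varepsilon+\big(H(M_1-A-D)H\big)_{aa}.$$
The second term is $(\bar HU_0\bar H)_{aa}-2\bar H_{aa}(U_0)_{aa}$, of absolute value at most $9\kappa\bar H_{aa}\le\bar H_{aa}$. The last term is $x^TZ_1x$ for $x=(I+A)^{1/2}He_a$, which is independent of $M_1$ and has $|x|_2^2\le3/2$. By Lemma 2 its absolute value is at most $C_1\varepsilon$ for all $a$, with probability at least $1-8n^{-3}$. Hence
$$0\le U_{aa}\le(HAH+2\bar H)_{aa}+2C_1\varepsilon .$$
The matrix $HAH$ has rank at most $r$ and norm at most $3/2$. So $HAH+2\bar H\succcurlyeq0$ has norm at most $7/2$ and trace at most $4r$. This proves (ii), with $(\Theta_1)_{aa}=\Theta_{aa}\wedge(HAH+2\bar H)_{aa}$.

*(iii)* Condition also on $M_0,M_1$ satisfying (i) and (ii). Then $|N|_{op}\le C$ and
$$N_l-N=H(I+A)^{1/2}Z_l(I+A)^{1/2}H .$$
Let $\widehat P$ be a product of at most $2\ell+2$ factors, each equal to $H$ or to some $N_l$, with no $N_l$ repeated. Let $P$ be the same product with every $N_l$ replaced by $N$. Both have operator norm at most $C$.

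Replacing the factors one at a time writes $(\widehat P-P)_{ab}$ as a sum of at most $2\ell+2$ terms $x^TZ_ly$. In each term $x,y$ are independent of $Z_l$, and their norms are at most $C$ when the other $Z_{l'}$ have norm at most $\kappa$. There are at most $Cn^2$ terms over all products and entries. By Lemma 2, with probability at least $1-C/n^2$, every such product satisfies $|\widehat P-P|_\infty\le C\varepsilon$.

This gives the claims on the columns and entries of $\widehat\Xi$ and $\widehat\Xi'$. It also shows that $\widehat\Xi^T\widehat\Xi'$ and $\widehat\Xi^T(M_2-D_1)\widehat\Xi'$ are entrywise within $C\varepsilon$ of $\Xi^T\Xi$ and $\Xi^T(A+D-D_1)\Xi$.

It remains to compare $\widehat\Xi^T\Theta\widehat\Xi'$ with $\Xi^T\Theta\Xi$ for $\Theta=D_1-T$. Split $\Theta$ as in (ii). The part $\Theta_1$ contributes at most $C\varepsilon|\Theta_1|_1$ to each entry of the difference, by the entrywise bounds. The part $\Theta_2$ contributes at most $C|\Theta_2|_\infty$, by the bounds on the columns. Both estimates are uniform in $T$. ∎

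### B.5 Proof of Lemma 4

The matrix $S=I-(I+A)^{-1}$ has the same range as $A$. It has at most $r$ nonzero eigenvalues $y_j\in(0,1)$. Let
$$q(y)=\prod_{j:\,y_j>\tau}(1-y/y_j),\qquad\phi(y)=(1-y)q(y).$$
The coefficients of $q$ have $\ell_1$-norm at most $(2/\tau)^r$. We have $\phi(0)=1$, $0\le\phi\le1$ on $[0,\tau]$, and $\phi(y_j)=0$ when $y_j>\tau$. Since $A=S(I-S)^{-1}$, it follows that
$$I-\Pi\preccurlyeq\phi(S),\qquad\phi(S)^2\preccurlyeq\phi(S),\qquad\phi(S)A\phi(S)\preccurlyeq\tau\Pi .$$
In particular $\phi(S)_{aa}\geq2/3$. The vector $x=\phi(S)e_a/\phi(S)_{aa}$ has the first three properties.

To express $x$ in the dictionary, let $\chi(t)=t\prod_j(t-f_j)$, where the $f_j$ are the nonzero eigenvalues of $F$. Then $\chi(F)=0$, and $|\chi(-1)|\geq4^{-r}$ by Lemma 3(i). So
$$\pi(t)=\frac{1-\chi(t)/\chi(-1)}{1+t}$$
is a polynomial of degree at most $2r$, with coefficients bounded by $C$, and $\pi(F)=(I+F)^{-1}$. Hence $(I+A)^{-1}=H\pi(F)H$, and $x=Hz$ with
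$$z=\frac{\pi(F)\,H\,q\big(I-H\pi(F)H\big)\,e_a}{\phi(S)_{aa}},\qquad F=H^2-I+N+HUH .$$
Expanding, $z$ is a linear combination of vectors $w(N,H,U)e_a$. The words $w$ have length at most $(6r+1)+r(6r+2)\le\ell$, and the coefficients have $\ell_1$-norm at most $C\tau^{-r}$.

Split $U=U_1+U_2$ as in Lemma 3(ii), and define $z'$ by replacing the letter $U$ by $U_1$. All letters have operator norm at most $C$, so $|z-z'|_2\le C\varepsilon\tau^{-r}\le C\eta$. Since $|(I+A)^{1/2}H|_{op}^2\le3/2$, it suffices to write $Hz'=\Xi\beta$ with $|\beta|_1\le C\tau^{-r}$.

A word without $U_1$ gives a column of $\Xi$. Otherwise, cut the word at its leftmost $U_1$. This gives
$$H\,w(N,H)\,U_1u=\sum_b(U_1)_{bb}\,u_b\ H\,w(N,H)\,e_b$$
for a shorter word $w$ and a vector $u$ with $|u|_2\le C$. This is a combination of columns of $\Xi$ whose coefficients have $\ell_1$-norm at most $C|U_1|_1\le C$. Summing over the words gives $\beta$. ∎

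## C Gaussian and subgaussian controls

**Lemma 5.** *For independent $E_i\sim\operatorname{subg}(\Sigma_i)$ and $E_j\sim\operatorname{subg}(\Sigma_j)$, and $u>0$,*
$$\mathbb P\big[|\langle E_i,E_j\rangle|>2\mathcal V^2\sqrt u+2\sigma^2u\big]\le2e^{-u}.$$

*Proof.* Let $g$ be an independent standard Gaussian vector. For $|\lambda|\le1/(2\sigma^2)$,
$$\mathbb Ee^{\lambda\langle E_i,E_j\rangle}\le\mathbb Ee^{\lambda^2E_i^T\Sigma_jE_i/2}=\mathbb Ee^{\lambda\langle E_i,\Sigma_j^{1/2}g\rangle}\le\det\big(I-\lambda^2\Sigma_j^{1/2}\Sigma_i\Sigma_j^{1/2}\big)^{-1/2}\le e^{\lambda^2\mathcal V^4}.$$
Apply Chernoff's bound with $\lambda=\min\{\sqrt u/\mathcal V^2,1/(2\sigma^2)\}$. ∎

**Proof of Lemma 2.** Let $\bar A_l=\frac p{p'\omega}\nu O_lO_l^T\nu^T$. For a fixed unit vector $v$ and $t\in(0,1)$, the concentration of random projections [21] gives
$$\mathbb P\Big[\big|\tfrac p{p'}|O_l^Tv|_2^2-1\big|>t\Big]\le2e^{-cp't^2}.$$
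Apply this with $t=C\varepsilon$ on a $1/4$-net of the unit sphere of the row space of $\nu$, which has dimension at most $r$. With probability at least $1-n^{-2}$, we get $|x^T(\bar A_l-A)x|\le C\varepsilon\,x^TAx$ for all $x$ and $l$.

Fix such an $O$. The matrices $EO_l$ are independent, with independent rows $\mathcal N(0,s_a^2I_{p'})$. For fixed $x$, the vector $O_l^TX^Tx$ is Gaussian with mean $O_l^T\nu^Tx$ and covariance $s^2I_{p'}$, where $s^2=\sum_as_a^2x_a^2\le\sigma^2|x|_2^2$. The Gaussian and chi-square tail bounds give, with probability at least $1-4e^{-u}$,
$$|x^T(M_l-\bar A_l-D)x|\le\frac p{p'\omega}\Big(2s\sqrt{2u}\,|O_l^T\nu^Tx|_2+2s^2\big(\sqrt{p'u}+u\big)\Big).$$
For $u\le4n\le p$, the right-hand side is at most $C\sqrt{u/(C_0n)}\;x^T(I+A)x$, with $C$ independent of $C_0\geq1$. So for a fixed unit vector $x$, with the same probability,
$$|x^TZ_lx|\le C\big(\sqrt{u/(C_0n)}+\varepsilon\big).$$
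Taking $u=4\log n$ and polarizing gives the bound on $x^TZ_ly$. Taking $u=4n$ on a $1/4$-net of the unit sphere of $\mathbb R^n$, of size at most $9^n$, gives $|Z_l|_{op}\le1/30$ with probability at least $1-4e^{-n}$, once $C_0$ and $n$ are large. ∎
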